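# Convergence of Evidence Maximization: A Short Proof from One Monotone Product

Claude

*Autonomous unpublished manuscript*

## Abstract

MacKay's algorithm sets the two hyper-parameters of Bayesian linear regression, and it underlies the LogME score for ranking pre-trained models. The main theorem of You et al. (2022) gives a condition under which the induced scalar map $f$ has a fixed point and the algorithm converges. Their proof locates a fixed point but does not show that the iterates approach one. We obtain both conclusions from one elementary argument with two parts: (1) although $f$ need not be monotone, the product $t f(t)$ is strictly increasing; (2) for any such map, every iterate bounds all later iterates from one side, and this forces a limit. The argument applies to every initialization and needs no surrogate objective, contraction estimate or fixed point theorem. It also covers labels that the features fit exactly, where the limiting noise variance can be zero.

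## 1. Introduction

LogME (You et al., 2022) ranks a pre-trained model by the maximum evidence of the target labels given the model's features. The maximization uses the algorithm of MacKay (1992), which repeatedly updates a prior precision $\alpha$ and a noise precision $\beta$. You et al. reduce this update to a scalar iteration $t\mapsto f(t)$ for $t=\alpha/\beta$. Their Theorem 2 states that, under two conditions on the data, $f$ has a fixed point and the algorithm converges.

Their proof derives a closed form for $f$, evaluates its limits at $0$ and $\infty$, and applies the intermediate value theorem. It leaves two points open. (1) Convergence is identified with the existence of a fixed point, although a map with a fixed point can also have cycles. (2) The limit at $0$ is taken to be positive, which fails when the labels lie in the column space of the features.

We reverse the order of the argument: we show that the iterates converge, and the fixed point is their limit. This paper makes three contributions:

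1. We replace the matrix computation behind $f$ by one use of the normal equation. The behavior of $f$ at both ends can then be read off.
2. We observe that $tf(t)$ is strictly increasing, and deduce convergence from every initialization by a short induction.
3. We keep exactly the original hypotheses, and show by example that they must allow the limit $t=0$ when the fit is exact.

Section 2 discusses earlier work, Section 3 describes the algorithm, Section 4 states the results and compares the proofs, and Section 5 concludes. Appendix A lists the notation. Appendices B and C contain the entire proof.

## 2. Related Work

### 2.1 Analyses of evidence maximization

The closest work is You et al. (2022). The theorem, the use of the ratio $t$ to analyze it, and the reading of its hypothesis as a slope at infinity are theirs. We rederive everything we need.

Li et al. (2016) relate MacKay's algorithm to EM when $\beta$ is known. Sanders et al. (2018) study the fixed points of the joint iteration, and their stability, for Tikhonov regularization. Updates of the same form are used for variance components (Harville, 1977), where Wood and Fasiolo (2017) prove ascent under step-length control.

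Other analyses construct a surrogate for the objective. Zhou et al. (2019) treat a damped update in this way, passing to convergence of the iterates through Ostrowski's theorem and discreteness of the fixed points. Balaji et al. (2026) treat the undamped update in sparse Bayesian learning with fixed noise variance. We know of no earlier proof that the joint, undamped iteration converges from every initialization under the hypotheses of You et al.

### 2.2 Scalar iterations

Coppel (1955) proved that all orbits of a continuous self-map of a compact interval converge if the map has no 2-cycle; see also Kahan (1979). Excluding 2-cycles through monotonicity of $tf(t)$ is a known device in population dynamics (see, e.g., Thieme, 2003). Our division of an orbit into low and high terms is modeled on the usual proof of Coppel's theorem. We do not invoke that theorem, because monotonicity reduces its main step to one chain of inequalities.

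The monotonicity of the residual and of the solution norm in ridge regression is classical. Such facts have been used to show that other parameter-choice iterations are monotone (Benvenuto and Jin, 2020). MacKay's iteration can oscillate (Section 4.2), and our observation is that multiplying its map by $t$ restores monotonicity.

## 3. Evidence Maximization

Let $F\in\mathbb R^{n\times D}$ be a feature matrix of rank $r$, and let $y\in\mathbb R^n$ be the labels. Write
$$FF^T=U\,\mathrm{diag}(s_1,\dots,s_n)\,U^T,\qquad z=U^Ty,$$
with $U$ orthogonal. Here $s_i=\sigma_i^2$ are the squared singular values, with $s_i>0$ for $i\le r$ and $s_i=0$ for $i>r$. Unmarked sums run over $1\le i\le n$.

Given $\alpha,\beta>0$, put $t=\alpha/\beta$ and
$$m=(tI+F^TF)^{-1}F^Ty,\qquad \gamma=\sum_{i\le r}\frac{s_i}{t+s_i},\qquad M=\|m\|^2,\qquad R=\|y-Fm\|^2 .$$
One step of **MacKay's algorithm** is
$$\alpha'=\frac{\gamma}{M},\qquad \beta'=\frac{n-\gamma}{R}. \tag{1}$$
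The right-hand sides depend only on $t$, so the new ratio $\alpha'/\beta'$ is
$$f(t)=\frac{\gamma}{n-\gamma}\cdot\frac RM. \tag{2}$$
This is the function $f$ of You et al. We write $(\alpha_k,\beta_k)$ for the iterates and $t_k=\alpha_k/\beta_k$, so that $t_{k+1}=f(t_k)$.

## 4. Theoretical Analyses of MacKay's Algorithm

### 4.1 Convergence analysis

The hypotheses of You et al. are
$$r<n\qquad\text{and}\qquad \sum_{1\le i,j\le n}(z_i^2-z_j^2)(s_i-s_j)>0. \tag{H}$$
Expanding the product turns the second hypothesis into
$$\Big(\sum s_i\Big)\Big(\sum z_i^2\Big)<n\sum s_iz_i^2. \tag{3}$$
We need three properties of $f$.

**Theorem 1.** *Under (H), $f$ is positive on $(0,\infty)$ and extends to a continuous function on $[0,\infty)$. Moreover:*

*(a) $f(0)>0$ if and only if $y\notin\operatorname{col}(F)$;*

*(b) $f(t)<t$ for all large $t$;*

*(c) $h(t)=tf(t)$ is strictly increasing.*

Appendix B proves this. Property (c) is useful because $h(t_k)=t_kt_{k+1}$ is symmetric in the two endpoints of a step. For example, a cycle $a\to b\to a$ would give $h(a)=ab=h(b)$, and hence $a=b$. The same comparison rules out every persistent oscillation and gives the main theorem.

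**Theorem 2.** *Under (H), $f$ has a fixed point and MacKay's algorithm converges. Precisely, for every $\alpha_0,\beta_0>0$, the ratio $t_k$ converges to a fixed point $t^*\in[0,\infty)$ of $f$, and the variances $1/\alpha_k$ and $1/\beta_k$ have finite limits. If $y\notin\operatorname{col}(F)$, then $t^*>0$ and $(\alpha_k,\beta_k)$ converges to a fixed point of (1) in $(0,\infty)^2$.*

Appendix C proves this. Like the original theorem, it does not assert that the fixed point is unique or maximizes the evidence globally.

### 4.2 Exact fits and oscillation

**The limit can be zero.** Take $F=y=(1,0)^T$. Then $r=1<2=n$, and (3) reads $1<2$, so (H) holds. Here $\gamma=1/(1+t)$ and $R/M=t^2$, which gives
$$f(t)=\frac{t^2}{1+2t}<\frac t2\qquad(t>0).$$
Thus $f$ has no positive fixed point, $t_k\to0$, and $\beta_k\to\infty$. The original statement therefore holds only if the fixed point $0$ is allowed or exact fits are excluded, as its proof tacitly does. Theorem 2 proves both versions.

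**The iterates can oscillate.** Take $n=3$, $(s_i)=(9,1,0)$ and $(z_i^2)=(140,0,13)$. Then (H) holds, and
$$\gamma=\frac9{t+9}+\frac1{t+1},\qquad \frac RM=\frac{140t^2+13(t+9)^2}{1260}.$$
These give $f(1)=1$ and $f'(1)=-9/112$. Iterates that start close to $1$, but not at $1$, alternate around it forever. The monotone convergence theorem therefore cannot be applied to the sequence $(t_k)$.

### 4.3 Comparison with the original proof

| Step | You et al. (2022) | This paper |
|---|---|---|
| Formula for $f$ | both singular bases and three auxiliary diagonal matrices | the normal equation |
| Behavior at $0$ | limit of an indeterminate form | $R(0)$ is a squared distance |
| Behavior at $\infty$ | asymptotics of the closed form | set all weights equal to $1$ |
| Fixed point | intermediate value theorem | limit of the iterates |
| Convergence of the iterates | not proved | monotonicity of $tf(t)$ |

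*Table 1: The steps of the two proofs.*

The original argument establishes the existence of a fixed point. A reader who wants only that can stop after Theorem 1(a) and (b), since the continuous function $f(t)-t$ is nonnegative at $0$ and negative for large $t$. This is the original argument with less computation. The remaining material, Theorem 1(c) and Appendix C, replaces the intermediate value theorem and proves convergence as well. The only named inequality it uses is Cauchy–Schwarz.

## 5. Conclusions

MacKay's iteration cannot sustain an oscillation, because the product of two consecutive ratios is a strictly increasing function of the first. The condition of You et al. then prevents escape to infinity, and a nonzero least-squares residual prevents collapse to zero. Together these facts prove their theorem for every initialization.

## Appendix A. Notation Table

| Notation | Meaning |
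|---|---|
| $F,\ y,\ r$ | features, labels, rank of $F$ |
| $s_i,\ z_i$ | eigenvalues of $FF^T$, coordinates of $y$ in its eigenbasis |
| $t=\alpha/\beta$ | ratio of prior precision to noise precision |
| $m,\ \gamma$ | ridge solution, effective number of parameters |
| $M,\ R$ | squared norms of $m$ and of $y-Fm$ |
| $f,\ h$ | the map (2), and $h(t)=tf(t)$ |

## Appendix B. Proof of Theorem 1

Let $q_i=t/(t+s_i)$ for $i\le r$ and $q_i=1$ for $i>r$. With $e=y-Fm$, the definition of $m$ reads $tm=F^Te$. Multiplying by $F$ gives $t(y-e)=FF^Te$, so $(U^Te)_i=q_iz_i$. Since $R=e^Te$ and $t^2M=e^TFF^Te$, we have
$$n-\gamma=\sum q_i,\qquad t\gamma=\sum s_iq_i,\qquad R=\sum z_i^2q_i^2,\qquad t^2M=\sum s_iz_i^2q_i^2. \tag{4}$$
In particular, $\gamma$, $R$ and $M=\sum_{i\le r}s_iz_i^2/(t+s_i)^2$ extend continuously to $[0,\infty)$.

By (3), some $s_iz_i^2$ is positive. Hence $R$ is strictly increasing, $M$ is positive and decreasing, and $0<\gamma\le r<n$. So $f$ is continuous on $[0,\infty)$ and has the sign of $R$, which is positive for $t>0$.

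**(a)** The value $R(0)=\sum_{i>r}z_i^2$ is the squared distance from $y$ to $\operatorname{col}(F)$.

**(b)** As $t\to\infty$, every $q_i$ tends to $1$. By (4) and (3),
$$\frac{f(t)}t=\frac{t\gamma}{n-\gamma}\cdot\frac{R}{t^2M}\ \longrightarrow\ \frac{\sum s_i}{n}\cdot\frac{\sum z_i^2}{\sum s_iz_i^2}<1.$$

**(c)** For $t>0$, $h$ is the product of the positive, strictly increasing function $R/M$ and the positive function
$$\frac{t\gamma}{n-\gamma}=\frac{n}{\sum(t+s_i)^{-1}}-t.$$
The latter is nondecreasing, because its derivative is
$$\frac{n\sum(t+s_i)^{-2}}{\big(\sum(t+s_i)^{-1}\big)^2}-1\ \ge\ 0$$
by Cauchy–Schwarz. ∎

## Appendix C. Proof of Theorem 2

The $t_k$ are positive and satisfy $t_kt_{k+1}=h(t_k)$.

**Each term bounds all later terms from one side.** Suppose $t_{j+1}\ge t_j$. Assume inductively that $t_j,\dots,t_k$ are all at least $t_j$, where $k>j$. Let $i$ be the last index with $j\le i<k$ and $t_i\le t_k$; one exists because $j$ qualifies. Then $t_{i+1}\ge t_k$, so Theorem 1(c) gives
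$$t_kt_{k+1}=h(t_k)\ \ge\ h(t_i)=t_it_{i+1}\ \ge\ t_jt_k.$$
Hence $t_{k+1}\ge t_j$, and by induction all later terms are at least $t_j$. If instead $t_{j+1}\le t_j$, reversing the inequalities between terms shows that all later terms are at most $t_j$.

**The sequence has a limit.** Let $a=\liminf t_k$ and $b=\limsup t_k$, and suppose $a<b$. By the previous step, every term is either *low* ($\le a$) or *high* ($\ge b$). Both kinds occur infinitely often, so $0<a<b<\infty$. By the definitions of $a$ and $b$, the low terms tend to $a$ and the high terms tend to $b$. Take limits in $h(t_k)=t_kt_{k+1}$, first along the steps from low to high and then along the steps from high to low. This gives $h(a)=ab=h(b)$, contradicting Theorem 1(c). So $t_k\to t^*\in[0,\infty]$.

**The limit is a fixed point.** If $t^*=\infty$, Theorem 1(b) would make the sequence eventually decreasing, which is impossible. So $t^*$ is finite, and continuity gives
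$$f(t^*)=t^*,\qquad \alpha_k\to\alpha^*=\frac{\gamma(t^*)}{M(t^*)}\in(0,\infty),\qquad \frac1{\beta_k}=\frac{t_k}{\alpha_k}\to\frac{t^*}{\alpha^*}.$$
If $y\notin\operatorname{col}(F)$, then $0$ is not a fixed point by Theorem 1(a), so $t^*>0$. In that case $(\alpha_k,\beta_k)\to(\alpha^*,\alpha^*/t^*)$, and this point is fixed by the continuous update (1). ∎
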